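\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\bPhi}{\overline{\Phi}}
\title{On the Worst-Case Coverage of Universal Inference\\ under Misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Universal inference loses its guarantee when the working model is wrong. We ask how much coverage can be lost if nothing is done about it. With maximum likelihood on half of the data, the worst asymptotic miscoverage over all regular misspecified problems is $35.2\%$ for one split, $100\%$ for the usual arithmetic mean over splits, and $8.3\%$ for the geometric mean. Beyond an explicit degree of misspecification, the arithmetic mean also reverses the protection that high dimension gives to a single split. The geometric mean amounts to cross-validation, and its worst case is $\Pp(\chi^2_1>1+1/\tau)$ when a fraction $\tau$ of the data is used for training. Our main theorem shows that it remains reliable at boundaries and singularities, where no $\tau$ brings the worst case of a single split below $25\%$. Over all dimensions and tangent cones, its worst miscoverage is of order $1-\Phi(w_*\sqrt{(1-\tau)/\tau})$, where $w_*=0.8399\ldots$ is Shepp's constant. The splitting ratio can therefore replace variance estimation.
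\end{abstract}

\noindent\textit{Keywords---} Universal Inference, Model Misspecification, Cross-validation, Singular Models, Ornstein--Uhlenbeck Semigroup

\tableofcontents

\section{Introduction}
A likelihood ratio has mean at most one under the distribution in its denominator. \citet{wasserman} turned this fact into \emph{universal inference}, a construction of confidence sets that needs no regularity conditions. Take IID observations $Z_1,\ldots,Z_N$ and a model $\{p_\theta:\theta\in\Theta\}$. Choose a set $S$ of $m$ indices, compute an estimator $\widehat\theta_S$ from those observations, and use the other $n=N-m$ to form
\begin{equation}\label{eq:T}
T_S(\theta)=\prod_{i\notin S}\frac{p_{\widehat\theta_S}(Z_i)}{p_\theta(Z_i)}.
\end{equation}
If the model is correct, $\{\theta:T_S(\theta)\le1/\alpha\}$ has coverage at least $1-\alpha$. The same holds for the arithmetic mean of $T_S$ over splits, which removes the arbitrary choice of $S$ and yields smaller sets in Gaussian models \citep{dunn}.

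If the model is wrong, the target is the Kullback--Leibler (KL) projection and the guarantee generally fails. Most work on this problem modifies the statistic. \citet{park} use tests of relative fit, and \citet{dey} introduce a learning rate. \citet{tk} show that the set $\{T_S\le1\}$ has asymptotic coverage at least $1/2$ under a Lindeberg condition, and reach other levels by further splitting, lower confidence bounds or studentization. \citet{pull} replace the product in \eqref{eq:T} by Gaffke's statistic, which is valid as long as each factor has mean at most one.

The starting point of this manuscript is the analysis of the \emph{unmodified} set by \citet{takatsu}. He shows that under misspecification its coverage can lie on either side of $1-\alpha$, depending on how the variance of the score compares with the Hessian. He also finds that high dimension restores validity: the initial estimator is then so inaccurate that it almost never beats the target on fresh data. These findings raise two questions. \emph{How far can the coverage fall, over all misspecifications? And does the protection survive averaging over splits?}

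The answers lead to cross-validation, because the geometric mean of $T_S(\theta)$ compares the likelihood at $\theta$ with a cross-validated likelihood. It is classical that cross-validation behaves like an information criterion in regular problems. \citet{stone} identified the trace penalty under misspecification, and \citet{zhang} and \citet{shao} identified the factor $1+N/m$ in linear models. Our result for regular problems combines an expansion of this kind with an inequality of \citet{sb}. At a boundary or singularity the limit is no longer a quadratic form, and we know of no earlier coverage guarantee for this set.

The contributions are as follows: (1) We compute the exact worst-case miscoverage of a single split with the maximum likelihood estimator (MLE), for regular and for singular problems. Both values are below the general bound $1/2$; (2) We show that the arithmetic mean has no such bound, and we locate the phase transition beyond which growing dimension drives its coverage to zero; (3) We compute the worst case of the geometric mean, exactly for regular problems and up to a universal factor for singular ones. The latter is the main result, and it rests on a dimension-free differential inequality for convex functions along the Ornstein--Uhlenbeck semigroup; (4) We extend the guarantee, without sharp constants, to cube-root and other self-similar problems.

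\section{Definitions and Main Claims}
Let $\Av_S$ denote the average over all subsets $S$ of size $m$, and put
\[
T^{\mathrm{AM}}(\theta)=\Av_S T_S(\theta),\qquad T^{\mathrm{GM}}(\theta)=\exp\{\Av_S\log T_S(\theta)\}.
\]
The sets $\CI^{\mathrm{UI}}$, $\CI^{\mathrm{AM}}$ and $\CI^{\mathrm{GM}}$ consist of those $\theta$ at which $T_S$ (for one fixed $S$), $T^{\mathrm{AM}}$ and $T^{\mathrm{GM}}$, respectively, are at most $1/\alpha$. We also consider
\begin{equation}\label{eq:cv}
\CI^{\mathrm{CV}}=\{T^{\mathrm{GM}}\le1\}=\Big\{\theta\in\Theta:\ \frac1N\sum_{i=1}^N\log p_\theta(Z_i)\ \ge\ \Av_S\frac1n\sum_{i\notin S}\log p_{\widehat\theta_S}(Z_i)\Big\}.
\end{equation}
This set keeps every $\theta$ whose empirical loss is at most the cross-validated loss of the estimator. It does not involve $\alpha$, and $\CI^{\mathrm{CV}}\subseteq\CI^{\mathrm{GM}}$.

Throughout, $\alpha\in(0,1)$ is fixed, $\widehat\theta_S$ is the MLE, and
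\[
m/N\to\tau\in(0,1),\qquad \lambda=\sqrt{(1-\tau)/\tau}=\lim\sqrt{n/m}.
\]
A \emph{problem} is a working model together with a data-generating distribution $G$. Its target $\theta_G$ maximizes $\E_G\log p_\theta$ over $\Theta$.

\begin{definition}
The worst-case miscoverage of a procedure $\CI$ over a class $\mathcal C$ of problems is
\[
\Err(\CI;\mathcal C)=\sup_{\mathcal C}\ \limsup_{N\to\infty}\ \Pp_G(\theta_G\notin\CI).
\]
\end{definition}

\paragraph{Main claims}
The worst-case miscoverage takes the following values, none of which depends on $\alpha$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
 & Regular & Regular, $\tau=1/2$ & Boundary or singular\\
\hline
One split & $\frac1\pi\arctan\frac2\lambda$ & $0.352$ & $\frac14+\frac1{2\pi}\arctan\frac2\lambda$\\
Arithmetic mean & $1$ & $1$ & $1$\\
Geometric mean & $\Pp(\chi_1^2>1+1/\tau)$ & $0.083$ & of order $\bPhi(w_*\lambda)$\\
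\hline
\end{tabular}
\end{center}
Here $w_*=0.8399\ldots$ is the positive root of $(1-w^2)\Phi(w)=w\varphi(w)$, a constant that \citet{shepp} met in optimal stopping.

\paragraph{Scope of this manuscript}
The bounds do not depend on the dimension, the constraint set or the degree of misspecification. The limit in $N$ is nevertheless taken for each problem separately, except in Theorem~\ref{thm:am}(b). In particular, we do not claim uniformity over targets that drift toward a singularity. As in \citet{takatsu}, the expected log-likelihood has no linear term at $\theta_G$, which excludes constraints with a nonzero Lagrange multiplier.

\paragraph{Notation}
We write $\xi$ for a standard normal variable, with density $\varphi$, distribution function $\Phi$, tail $\bPhi=1-\Phi$ and upper quantiles $z_a$. The standard Gaussian measure on $\R^d$ is $\gamma$, and $\Rightarrow$ denotes weak convergence. Finally, $f_\theta=\log p_\theta-\log p_{\theta_G}$.

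\section{Split Likelihood Ratios under Misspecification}
Let $\Theta\subseteq\R^d$, and suppose that $f_\theta$ is defined on $\Theta$ and on a neighborhood of $\theta_G$. We impose the usual conditions for the limit theory of an M-estimator.
\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=1.6cm]
\item\label{a1} There are $a_N>0$ and $r_N\to\infty$ such that, whenever $k/N\to u\in(0,1]$,
\[
a_N\sum_{i\le k}f_{\theta_G+h/r_N}(Z_i)\ \Rightarrow\ \sqrt u\,\GG(h)-uD(h)
\]
as processes in $h\in\R^d$, uniformly on compact sets. Here $\GG$ is a continuous centered Gaussian process with $\mathrm{Var}\{\GG(h)-\GG(h')\}>0$ for $h\ne h'$, and $D$ is continuous and positive away from $0$.
\item\label{a2} The sets $r_N(\Theta-\theta_G)$ converge, in the Painlev\'e--Kuratowski sense, to a closed cone $K\ne\{0\}$.
\item\label{a3} The estimator $\widehat\theta_S$ is a measurable maximizer of $\sum_{i\in S}\log p_\theta(Z_i)$ over $\Theta$, computed by the same rule for every $S$. Whenever $|S|/N\to u\in(0,1]$, the sequence $r_N(\widehat\theta_S-\theta_G)$ is tight.
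\end{enumerate}

\begin{definition}
A problem satisfying \ref{a1}--\ref{a3} belongs to $\mathcal C_{\mathrm{cone}}$ if $a_N=1$, $r_N=N^{1/2}$ and
\[
\GG(h)=h^\top I_G^{1/2}X,\qquad D(h)=h^\top V_Gh/2,\qquad X\sim\gamma,
\]
for positive definite matrices $I_G$ and $V_G$. It belongs to $\mathcal C_{\mathrm{sym}}$ if also $K=-K$, and to $\mathcal C_{\mathrm{reg}}$ if $K=\R^d$. Each class contains problems of every dimension.
\end{definition}

The matrix $I_G$ is the variance of the score and $V_G$ is the Hessian of the KL divergence. They agree in a correct regular model, and here they are arbitrary. The class $\mathcal C_{\mathrm{cone}}$ is the setting of constrained M-estimation \citep{geyer} and of singular submodels of smooth families, such as factor analysis \citep{drton}. The cone need not be convex. Sparsity constraints and rank constraints on rectangular matrices give symmetric cones.

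\subsection{Bounded Invalidity of a Single Split}

\begin{theorem}\label{thm:one}
For all $\alpha,\tau\in(0,1)$,
\begin{gather*}
\Err(\CI^{\mathrm{UI}};\mathcal C_{\mathrm{reg}})=\Err(\CI^{\mathrm{UI}};\mathcal C_{\mathrm{sym}})=\frac1\pi\arctan\frac2\lambda,\\
\Err(\CI^{\mathrm{UI}};\mathcal C_{\mathrm{cone}})=\frac14+\frac1{2\pi}\arctan\frac2\lambda.
\end{gather*}
The last value is already approached under nonnegativity constraints.
\end{theorem}

Section~\ref{s:one} contains the proof. In regular problems a sufficiently uneven split restores any nominal level, but the price is high: $95\%$ coverage requires $n/m\approx160$. At a boundary even this fails, since the worst case exceeds $1/4$ for every splitting ratio.

\subsection{Extreme Invalidity of the Arithmetic Mean}
For $\kappa>0$, let $\psi=\psi_1-\psi_0$, where
\[
\psi_1(\kappa)=\frac{\kappa(1-\tau)(\tau+\kappa)}{2\{\tau+\kappa(1-\tau^2)\}},\qquad
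\psi_0(\kappa)=\frac12\log\Big\{1+\frac{\kappa(1-\tau^2)}{\tau}\Big\}.
\]

\begin{theorem}\label{thm:am}
\textup{(a)} In a regular problem, let $\kappa_1,\ldots,\kappa_d$ be the eigenvalues of $V_G^{-1}I_G$. Then
\[
\log T^{\mathrm{AM}}(\theta_G)\Rightarrow\sum_{j=1}^d\{\psi_1(\kappa_j)W_j^2-\psi_0(\kappa_j)\},\qquad W\sim\gamma,
\]
and $\Err(\CI^{\mathrm{AM}};\mathcal C_{\mathrm{reg}})=1$. The worst case is also $1$ for every power mean $(\Av_ST_S^s)^{1/s}$ with $s>0$.

\textup{(b)} Let the working model be $\mathcal N(\theta,\mathrm{Id}_d)$ and let $G=\mathcal N(0,\kappa\,\mathrm{Id}_d)$. If $d\to\infty$ and $d=o(N)$, then, in probability,
\[
\frac{\log T^{\mathrm{AM}}(\theta_G)}d\to\psi(\kappa),\qquad
\frac{\log T_S(\theta_G)}d\to-\frac{\kappa\lambda^2}2,\qquad
\frac{\log T^{\mathrm{GM}}(\theta_G)}d\to-\frac{\kappa\lambda^2}2.
\]
The function $\psi$ has a unique positive root $\kappa_*>1$. The coverage of $\CI^{\mathrm{AM}}$ tends to one if $\kappa<\kappa_*$ and to zero if $\kappa>\kappa_*$.
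\end{theorem}

The proof is in Section~\ref{s:am}. For a correct Gaussian model with $\tau=1/2$, part (a) recovers a formula of \citet{dunn}. For that split $\kappa_*\approx2.44$. Thus, if the true noise standard deviation is $1.6$ times the assumed one, each individual split covers with probability tending to one while the average covers with probability tending to zero. The failure is caused by an exponentially small fraction of splits, so in part (b) it would not occur with a fixed number of them.

\subsection{Cross-validated Universal Inference}
Theorem~\ref{thm:am}(a) rules out all power means of positive order. The next results show that order zero behaves very differently.

\begin{theorem}\label{thm:reg}
For all $\alpha,\tau\in(0,1)$,
\[
\Err(\CI^{\mathrm{GM}};\mathcal C_{\mathrm{reg}})=\Err(\CI^{\mathrm{CV}};\mathcal C_{\mathrm{reg}})=\Pp(\chi_1^2>1+1/\tau).
\]
\end{theorem}

\begin{theorem}\label{thm:cone}
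Let $\CI$ be $\CI^{\mathrm{GM}}$ or $\CI^{\mathrm{CV}}$. For all $\alpha,\tau\in(0,1)$,
\[
\Err(\CI;\mathcal C_{\mathrm{cone}})\le\frac4{1-\tau}\,\bPhi(w_*\lambda),\qquad
\Err(\CI;\mathcal C_{\mathrm{sym}})\le\frac4{1-\tau}\,\bPhi(\lambda).
\]
Both bounds are sharp up to a universal factor. There is $c>0$ such that, for $\tau\le1/2$, the left sides are at least $c\,\bPhi(w_*\lambda)$ and $c\,\bPhi(\lambda)$, respectively.
\end{theorem}

These theorems are proved in Sections~\ref{s:reg} and \ref{s:cone}. Up to a constant factor, no singularity in any dimension is worse than a half-line, and no symmetric singularity is worse than a regular scalar parameter. Theorem~\ref{thm:cone} cannot be deduced from the coverage of individual splits, which by Theorem~\ref{thm:one} may stay near $3/4$ as $\tau\to0$.

The proof considers the expected limiting likelihood ratio statistic of the training sample on the event of miscoverage, as a function of the correlation between the training sample and the full sample. Convexity bounds the second derivative of this function by a Laplacian term. Homogeneity expresses that term through the function and its first derivative. The result is a scalar differential inequality from which the cone and the dimension have disappeared.

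\begin{corollary}\label{cor:valid}
The set $\CI^{\mathrm{GM}}$ has coverage at least $1-\alpha$ at every sample size in every correctly specified model. Its asymptotic coverage is at least $1-\alpha$ throughout $\mathcal C_{\mathrm{reg}}$ if and only if $1+1/\tau\ge z_{\alpha/2}^2$, and throughout $\mathcal C_{\mathrm{cone}}$ if $4\bPhi(w_*\lambda)\le(1-\tau)\alpha$. For $\alpha=0.05$, one may take $\tau=1/3$ and $\tau=1/9$, respectively.
\end{corollary}

The first assertion holds because $T^{\mathrm{GM}}\le T^{\mathrm{AM}}$, and the others restate the theorems. To describe the size of these sets, let $\ell_N$ be the full-sample log-likelihood and write \eqref{eq:cv} as $\{\theta:\max\ell_N-\ell_N(\theta)\le c_N\}$. The set $\CI^{\mathrm{GM}}$ has the same form, with cutoff $c_N+(N/n)\log(1/\alpha)$.

\begin{corollary}\label{cor:size}
In a regular problem where $\log T_S(\theta_G)$ is uniformly integrable in $N$,
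\[
2c_N\to(1+1/\tau)\operatorname{tr}(V_G^{-1}I_G)\quad\text{in probability.}
\]
If moreover $d=1$ and $1+1/\tau=z_{\alpha/2}^2$, the coverage of $\CI^{\mathrm{CV}}$ tends to exactly $1-\alpha$.
\end{corollary}

See Section~\ref{s:reg} for the proof. For a scalar parameter, $\CI^{\mathrm{CV}}$ is thus the full-sample likelihood ratio set with a consistent estimate of the sandwich-corrected cutoff. Splitting costs nothing to first order.

The guarantee is not tied to the root-$N$ rate. Let $\mathcal C_\nu$, for $0<\nu\le1/2$, be the class of problems satisfying \ref{a1}--\ref{a3} in which, for some $\beta>0$ and all $t>0$,
\[
D(th)=t^\beta D(h),\qquad \GG(t\,\cdot)\overset{d}{=}t^{\nu\beta}\GG(\cdot).
\]
Here $\log p_\theta$ may be any criterion function. The class $\mathcal C_{1/2}$ contains $\mathcal C_{\mathrm{cone}}$, and the cube-root limits of \citet{kp}, which include the maximum score estimator, have $\nu=1/4$.

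\begin{theorem}\label{thm:self}
There is a universal $c>0$ such that
\[
\Err(\CI^{\mathrm{GM}};\mathcal C_\nu)\le\Err(\CI^{\mathrm{CV}};\mathcal C_\nu)\le\exp\{-c\,\nu^6\lfloor1/(2\tau)\rfloor\}.
\]
\end{theorem}

The proof is in Section~\ref{s:self}. We do not claim that the dependence on $\nu$ is sharp.

\begin{remark}[Computation]
Theorems~\ref{thm:am}(a) and \ref{thm:reg}--\ref{thm:self} remain true when $\Av_S$ is an average over $B_N\to\infty$ independent uniform splits, with $\CI^{\mathrm{CV}}=\{T^{\mathrm{GM}}\le1\}$. No rate is required of $B_N$; see the proof of Lemma~\ref{lem:limit}.
\end{remark}

\begin{remark}[Conservativeness]
The worst case in Theorem~\ref{thm:reg} occurs when one eigenvalue of $V_G^{-1}I_G$ dominates. When many are comparable, $\CI^{\mathrm{CV}}$ is conservative, and by Theorem~\ref{thm:am}(b) it can be extremely conservative in the sense of \citet{takatsu}. Corollary~\ref{cor:size} limits the cost: the cutoff is $1+1/\tau$ times the mean of the limiting likelihood ratio statistic.
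\end{remark}

\section{Illustration --- Misspecified Means and Linear Regression}
Consider first a scalar mean under a Gaussian working model with any fixed variance, and let $s^2$ be the unbiased sample variance. Each held-out residual $Z_i-\bar Z_S$ is a contrast whose squared coefficients sum to $1+1/m$. The cross-validated squared error is therefore $(1+1/m)s^2$. The empirical squared error at $\theta$ is $(1-1/N)s^2+(\bar Z-\theta)^2$, so
\[
\CI^{\mathrm{CV}}=\bar Z\pm\sqrt{1+N/m}\ \frac{s}{\sqrt N}.
\]
Training on one third of the data gives exactly the familiar interval of two standard errors.

Next consider the regression example of \citet{takatsu}. It has five standard Gaussian covariates and standard Gaussian errors, while the working model assumes an error standard deviation of $0.1$. All five eigenvalues of $V_G^{-1}I_G$ then equal $100$. With $\tau=1/2$ and $\alpha=0.05$, our limit laws give the following coverage probabilities.
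\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llc}
\hline
Procedure & Limiting coverage & Value\\
\hline
One split & $\E\,\Phi\{\chi_5/2+\log(20)/(100\chi_5)\}$ & $0.85$\\
Arithmetic mean & $\Pp(\chi_5^2\le0.467)$ & $0.007$\\
Geometric mean & $\Pp(\chi_5^2\le15.12)$ & $0.99$\\
\hline
\end{tabular}
\end{center}
All three procedures use the same wrong likelihood and the same threshold.

\section{Summary and Conclusions}
The effect of misspecification on universal inference depends on how the splits are combined. One split suffers a bounded loss of coverage, and the arithmetic mean can lose all of it. The geometric mean keeps the finite-sample guarantee under a correct model. Under a wrong model its miscoverage is exponentially small in $N/m$, even at singularities.

Two questions remain open. The first is the exact value of $\Err(\CI^{\mathrm{CV}};\mathcal C_{\mathrm{cone}})$. In particular, we have not decided whether $\tau=1/3$ already gives $95\%$ coverage for every cone. The second is to find geometric conditions on $\Theta$ under which Theorem~\ref{thm:cone} holds uniformly near singular points.

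\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
\renewcommand{\theHsection}{S.\arabic{section}}
\renewcommand{\theHequation}{E.\arabic{equation}}
\begin{center}
{\Large\bf Supplement}
\end{center}

\section*{Notation}
Let $\mathbb W,\mathbb U$ be independent copies of $\GG$, and put
\[
\mathbb X=\sqrt\tau\,\mathbb W+\sqrt{1-\tau}\,\mathbb U,\qquad \mathbb Y=\sqrt{1-\tau}\,\mathbb W-\sqrt\tau\,\mathbb U.
\]
The processes $\mathbb W$, $\mathbb X$ and $\mathbb Y$ represent the full, training and held-out samples. With $\widehat h$ the maximizer of $\sqrt\tau\,\mathbb X-\tau D$ over $K$, define
\[
\zeta=\sqrt{1-\tau}\,\mathbb Y(\widehat h)-(1-\tau)D(\widehat h),\qquad \bar\zeta=\E[\zeta\mid\mathbb W].
\]
Lemma~\ref{lem:limit} in Section~\ref{s:lemmas} relates these variables to $L_S=a_N\log T_S(\theta_G)$ and its averages.

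In $\mathcal C_{\mathrm{cone}}$ the four processes are linear, with standard Gaussian vectors $W,U,X,Y$. Let
\[
\mathcal U=\{I_G^{1/2}h:h\in K,\ h^\top V_Gh=1\},\qquad J(x)=\max_{u\in\mathcal U}u^\top x,\qquad F=\tfrac12J_+^2.
\]
The function $F$ is convex, nonnegative, positively homogeneous of degree two and not identically zero. Almost everywhere $\nabla F=J_+\widehat u$, where $\widehat u$ attains the maximum. Maximizing along each ray of $K$ gives
\begin{equation}\label{eq:zeta}
\zeta=\lambda\nabla F(X)^\top Y-\lambda^2F(X).
\end{equation}
In $\mathcal C_{\mathrm{reg}}$ we have $F(x)=\frac12\sum_j\kappa_jx_j^2$ after a rotation, and \eqref{eq:zeta} becomes
\begin{equation}\label{eq:Q}
\zeta=\sum_j\kappa_jQ(W_j,U_j),\qquad Q(w,u)=\frac{1-\tau}2\Big\{\|w\|^2-\frac2\lambda w^\top u-\Big(1+\frac1\tau\Big)\|u\|^2\Big\}.
\end{equation}

Every triple $(K,I,V)$ arises from a \emph{location problem}, with working model $\mathcal N(\theta,V^{-1})$, $\theta\in K$, and $G=\mathcal N(0,V^{-1}IV^{-1})$. There $L_S$ has exactly the law \eqref{eq:zeta}, with $m/N$ in place of $\tau$, so it is uniformly integrable. All lower bounds below use location problems.

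\section{Proof of Theorem~\ref{thm:one}}\label{s:one}
The variable $\zeta$ has no atom except possibly at zero. By Lemma~\ref{lem:limit}(i), the miscoverage tends to $\Pp\{\zeta>\log(1/\alpha)\}$, which is at most
\[
\Pp(\zeta>0)=\E\Big[\bPhi\Big(\frac{\lambda J(X)}{2\|\widehat u\|}\Big);\ J(X)>0\Big].
\]
Let $u_0\in\mathcal U$ have maximal norm, and put $X_0=u_0^\top X/\|u_0\|$. On $\{X_0>0\}$ we have $J(X)/\|\widehat u\|\ge X_0$, so this event contributes at most
\[
\Pp(\xi>\lambda X_0/2>0)=\frac1{2\pi}\arctan\frac2\lambda,
\]
where $\xi$ is independent of $X_0$. If $K=-K$, the same bound applies to $\{X_0<0\}$. In general that event contributes at most $\frac12\cdot\frac12$. This proves the upper bounds.

The first bound is approached when $d=1$, $K=\R$ and $I/V\to\infty$. For the second, take $K=[0,\infty)^d$, $V=\mathrm{Id}$ and $I_{jk}=\sqrt{v_jv_k}\,C_{jk}$, where $C$ is a nonsingular correlation matrix. Then
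\[
\zeta=\lambda\sum_jv_j(X'_j)_+(Y'_j-\lambda X'_j/2),
\]
with $X',Y'$ independent $\mathcal N(0,C)$ vectors. Put $v_j=t^{d+1-j}$ and let $t\to\infty$. The first nonzero term dominates, so the miscoverage tends to $\E[\bPhi(\lambda X'_{j_*}/2);\,j_*\le d]$, where $j_*$ is the first index with $X'_j>0$.

Now let $C$ tend to the covariance of $X'_j=\xi_1\cos\vartheta_j+\xi_2\sin\vartheta_j$, where $\vartheta_j=\pi(j-1)/(d-1)$ and $\xi_1,\xi_2$ are independent standard normals. The expectation converges, since the integrand is bounded and continuous at vectors with no zero coordinate. In the limit $X'_d=-X'_1$, so $j_*\le d$ almost surely. If $\xi_1>0$, then $X'_{j_*}=\xi_1$. If $\xi_1<0$, then $0<X'_{j_*}\le\pi(\xi_1^2+\xi_2^2)^{1/2}/(d-1)$. Letting $d\to\infty$ gives the stated value.\qed

\section{Proof of Theorem~\ref{thm:am}}\label{s:am}
(a) For $w\in\R^d$, a Gaussian integral gives
\begin{equation}\label{eq:int}
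\log\int e^{\kappa Q(w,u)}\gamma(du)=\psi_1(\kappa)\|w\|^2-d\,\psi_0(\kappa)=:\Psi(w).
\end{equation}
Apply this to each coordinate in \eqref{eq:Q}. Lemma~\ref{lem:limit}(iii) then gives the limit law, and also the limit of $\log\Av_ST_S^s$, with $s\kappa_j$ in place of $\kappa_j$. As $\kappa\to\infty$, $\psi_1$ grows linearly and $\psi_0$ logarithmically. Hence the limiting miscoverage tends to one, already for $d=1$.

(b) In dimension one, $\psi(\kappa)=\E\log\E[e^{\kappa Q(W,U)}\mid W]$. This function is convex, vanishes at $0$ and tends to infinity. It is negative at $1$ by Jensen's inequality, because $\E e^Q=1$. So it has one positive root $\kappa_*>1$, is negative before it and is positive after it. It remains to prove the three limits.

Write $\tau=m/N$ in this proof; all expressions are continuous in $\tau$. Let $\mathbf Z$ be the $N\times d$ matrix with rows $Z_i/\sqrt\kappa$, and put
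\[
W=\mathbf Z^\top\mathbf 1/\sqrt N,\qquad U_S=\mathbf Z^\top v_S,\qquad v_S=(\mathbf 1_S-\tau\mathbf 1)/\sqrt{N\tau(1-\tau)}.
\]
Then $\log T_S(\theta_G)=\kappa Q(W,U_S)$ exactly. This is a sum of $d$ IID terms with mean $-\kappa\lambda^2/2$ and bounded variance. The second limit therefore holds in $L^1$, and the third follows by averaging.

Each $v_S$ is a unit vector orthogonal to $\mathbf 1$. We may thus condition on $W$ and treat the matrix defining $(U_S)$ as standard Gaussian. We assume $\|W\|^2\le2d$, which has probability tending to one. Note that $\Psi(W)/d\to\psi(\kappa)$ in probability. Fix $\epsilon\in(0,1)$, and let $C$ denote constants independent of $\epsilon$, $d$ and $N$. By \eqref{eq:int} and Markov's inequality, $\log T^{\mathrm{AM}}\le\Psi(W)+\epsilon d$ with probability tending to one.

For the lower bound we combine the second moment method with concentration, as is customary for spin glasses. The probability measure $e^{\kappa Q(W,u)-\Psi(W)}\gamma(du)$ is Gaussian, with mean of norm $O(\sqrt d)$ and covariance at most $\mathrm{Id}$. Under it, $\kappa Q$ has a mean $e_d=O(d)$ and variance $O(d)$. For large $d$ it therefore gives mass at least $1/2$ to
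\[
\mathcal A=\{u:|\kappa Q(W,u)-e_d|\le\epsilon d,\ \|u\|\le C\sqrt d\}.
\]
It follows that $\gamma(\mathcal A)\ge\frac12e^{\Psi(W)-e_d-\epsilon d}\ge e^{-Cd}$.

Let $\widehat\pi=\Av_S1\{U_S\in\mathcal A\}$. For independent uniform splits $S,S'$, the vectors $U_S,U_{S'}$ have correlation $\varrho=(|S\cap S'|-\tau^2N)/\{N\tau(1-\tau)\}$. Gaussian hypercontractivity \citep{nelson} bounds the probability that both lie in $\mathcal A$ by $\gamma(\mathcal A)^{2/(1+|\varrho|)}$. The inequality of \citet{hoeffding} for sampling without replacement gives $\E e^{t|\varrho|}\le2e^{Ct^2/N}$. Thus
\[
\E\widehat\pi^2\le\gamma(\mathcal A)^2\,\E e^{Cd|\varrho|}\le2\gamma(\mathcal A)^2e^{Cd^2/N}=\gamma(\mathcal A)^2e^{o(d)}.
\]
By the Paley--Zygmund inequality, the set $\mathcal E$ of matrices with $\widehat\pi\ge\gamma(\mathcal A)/2$ has probability at least $e^{-o(d)}$. Gaussian concentration in the Frobenius norm gives
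\[
\Pp\{\operatorname{dist}(\mathbf Z,\mathcal E)\ge\epsilon\sqrt d\}\le e^{-\epsilon^2d/4}/\Pp(\mathcal E)\to0.
\]
Each $U_S$ is a $1$-Lipschitz function of $\mathbf Z$. So, with probability tending to one, at least a fraction $\gamma(\mathcal A)/2$ of the splits have $U_S$ within $\epsilon\sqrt d$ of $\mathcal A$. For those splits $\kappa Q\ge e_d-C\epsilon d$. Hence $\log T^{\mathrm{AM}}\ge\Psi(W)-C\epsilon d-\log4$. Since $\epsilon$ is arbitrary, the first limit follows.\qed

\section{Proofs of Theorem~\ref{thm:reg} and Corollary~\ref{cor:size}}\label{s:reg}
By \eqref{eq:Q},
\begin{equation}\label{eq:barzeta}
\bar\zeta=\frac{1-\tau}2\sum_j\kappa_j\Big(W_j^2-1-\frac1\tau\Big).
\end{equation}
\citet{sb} prove that a positive semidefinite quadratic form in centered Gaussian variables with mean one exceeds $x$ with probability at most $\Pp(\chi_1^2>x)$, for every $x\ge1.54$. Take $x=1+1/\tau>2$. Lemma~\ref{lem:limit}(ii) then gives the upper bound for $\CI^{\mathrm{CV}}$, and hence for the larger set $\CI^{\mathrm{GM}}$.

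In a location problem with $d=1$, Lemma~\ref{lem:limit}(iv) shows that the miscoverage of $\CI^{\mathrm{GM}}$ tends to $\Pp\{\bar\zeta>\log(1/\alpha)\}$. Letting $\kappa_1\to\infty$ gives the matching lower bound.

For the corollary, note that $c_N=\Lambda_N-(N/n)\Av_SL_S$, where $\Lambda_N=\max\ell_N-\ell_N(\theta_G)$. By Lemma~\ref{lem:limit}(iv) and \eqref{eq:barzeta},
\[
c_N\Rightarrow F(W)-\frac{\bar\zeta}{1-\tau}=\frac12\Big(1+\frac1\tau\Big)\sum_j\kappa_j.
\]
When $d=1$, the miscoverage of $\CI^{\mathrm{CV}}$ tends to $\Pp(\bar\zeta>0)=\Pp(\chi^2_1>1+1/\tau)$.\qed

\section{Proof of Theorem~\ref{thm:cone}}\label{s:cone}
Regard $\bar\zeta$ as a function of $W$, and let $A=\{\bar\zeta\ge0\}\subseteq\R^d$ and $a=\gamma(A)$. By Lemma~\ref{lem:limit}(ii), the upper bounds follow from the same bounds for $a$. We may assume $a>0$ and, after scaling $F$, that $\int F\,d\gamma=1$. Define
\[
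M(s)=\E\big[F(sW+\sqrt{1-s^2}\,U)\,1_A(W)\big]=\int F\phi_s\,d\gamma,\qquad \phi_s(x)=\Pp(sx+\sqrt{1-s^2}\,U\in A).
\]
The Hermite expansions of $F$ and $1_A$ show that $M$ is analytic on $(-1,1)$, with $M(0)=a$. At $s=\sqrt\tau$ we have $s\,\partial_s(sW+\sqrt{1-s^2}\,U)=Y/\lambda$. Since $\|\nabla F(x)\|\le C\|x\|$, we may differentiate under the expectation, and \eqref{eq:zeta} gives
\begin{equation}\label{eq:end}
\sqrt\tau\,M'(\sqrt\tau)-M(\sqrt\tau)=\lambda^{-2}\,\E[\bar\zeta;\,W\in A]\ge0.
\end{equation}

\paragraph{Step 1: a differential inequality}
Because $F$ is convex with quadratic growth, $\nabla^2F$ is a tempered measure with values in the positive semidefinite matrices. Its trace is $\Delta F$. For $0<s<1$ all derivatives of $\phi_s$ are bounded, which justifies the integrations by parts below.

Let $\partial_i^*=x_i-\partial_i$ be the adjoint of $\partial_i$ in $L^2(\gamma)$, and let $\mathcal L=\sum_i\partial_i^*\partial_i=x^\top\nabla-\Delta$. Then $\mathcal L\phi_s=s\,\partial_s\phi_s$ and $\sum_{i,j}\partial_i^*\partial_j^*\partial_i\partial_j=\mathcal L^2-\mathcal L$. Therefore
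\begin{equation}\label{eq:hess}
s^2M''(s)=\int\langle\nabla^2\phi_s,\nabla^2F\rangle\,d\gamma.
\end{equation}
Euler's identity $x^\top\nabla F=2F$ gives $\Delta F=2F-\mathcal LF$, so
\begin{equation}\label{eq:lap}
\int\phi_s\,\Delta F\,d\gamma=2M(s)-sM'(s)\ge0,\qquad\int\Delta F\,d\gamma=2.
\end{equation}

Fix $b>0$, and put $x_0=1+(1-\tau)b^2$ and $\varepsilon=\E(\xi^2-x_0)_+$. For every unit vector $e$,
\begin{align*}
e^\top\nabla^2\phi_s(x)\,e&=\frac{s^2}{1-s^2}\,\E\big[\{(e^\top U)^2-1\}\,1_A(sx+\sqrt{1-s^2}\,U)\big]\\
&\le\frac{s^2}{1-s^2}\{(x_0-1)\phi_s(x)+\varepsilon\}.
\end{align*}
This is a second-order analogue of the gradient bound of \citet{bl}. Since $\nabla^2F$ is positive semidefinite, the integrand in \eqref{eq:hess} is at most the last expression times $\Delta F$. By \eqref{eq:lap},
\begin{equation}\label{eq:ode}
M''\le b^2(2M-sM')+\frac{2\varepsilon}{1-\tau}\qquad\text{on }[0,\sqrt\tau].
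\end{equation}

\paragraph{Step 2: the initial slope}
We have $M'(0)=\E[XF(X)]^\top\E[W1_A(W)]$. This vanishes if $K=-K$, because $F$ is then even. In general we claim that
\begin{equation}\label{eq:slope}
M'(0)\le t_0\,a\mu_a,\qquad t_0=\frac{\E\xi_+^3}{\E\xi_+^2}=\sqrt{8/\pi},\qquad\mu_a=\E[\xi\mid\xi>z_a].
\end{equation}
The Neyman--Pearson lemma gives $\|\E[W1_A(W)]\|\le a\mu_a$, so it suffices to show that $\|\E[XF(X)]\|\le t_0$.

Fix a unit vector $e$, let $X^\perp$ be the component of $X$ orthogonal to $e$, and put $H(t)=\E F(te+X^\perp)$. The function $r\mapsto\E F(e+rX^\perp)$ is convex and even. Hence $H(t)/t^2=\E F(e+X^\perp/t)$ is nonincreasing on $(0,\infty)$. Together with $H\ge0$, this gives
\[
(t-t_0)\{H(t)-H(t_0)\,t_+^2/t_0^2\}\le0\qquad\text{for all }t\in\R.
\]
Integrate against $\varphi$ and use $\E[(\xi-t_0)\xi_+^2]=0$. The result is $\E[\xi H(\xi)]\le t_0\,\E H(\xi)=t_0$, which proves the claim.

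\paragraph{Step 3: comparison}
Define
\[
(g(w),w_0)=\begin{cases}(1+w^2,\ 1)&\text{for }\mathcal C_{\mathrm{sym}},\\ (2\,\E(w+\xi)_+^2,\ w_*)&\text{for }\mathcal C_{\mathrm{cone}}.\end{cases}
\]
In the second case $g=2\{(1+w^2)\Phi+w\varphi\}$, $g'(0)=t_0$ and $g''=4\Phi$. In both cases,
\[
g(0)=1,\qquad g''=2g-wg',\qquad g''\ge2\text{ on }[0,\infty),\qquad w_0g'(w_0)=g(w_0).
\]
Put $y=w_0\lambda$. Our goal is $a\le4\bPhi(y)/(1-\tau)$. For $\mathcal C_{\mathrm{cone}}$ we may assume $y\ge1$: otherwise $1/(1-\tau)=1+w_*^2/y^2>1.7$, and the bound exceeds one. Now choose
\[
b^2=w_0^2/\tau-1=y^2-(1-w_0^2),
\]
which is positive in both cases. Then $x_0=y^2+\tau$. The Mills inequality $y\varphi(y)\le(1+y^2)\bPhi(y)$ gives
\[
\varepsilon\le\E(\xi^2-y^2)_+=2\{y\varphi(y)+(1-y^2)\bPhi(y)\}\le4\bPhi(y).
\]

Suppose first that we are in the case $\mathcal C_{\mathrm{sym}}$, or that $\mu_a\le b$. The function
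\[
\overline M(s)=a\,g(bs)+\frac{\varepsilon s^2}{1-\tau}
\]
satisfies \eqref{eq:ode} with equality. It has $\overline M(0)=M(0)$ and, by Step 2, $\overline M'(0)\ge M'(0)$. Apply Lemma~\ref{lem:ode} to $M-\overline M$, and write $w=b\sqrt\tau$, so that $w^2=w_0^2-\tau$. With \eqref{eq:end}, we obtain
\[
0\le a\{wg'(w)-g(w)\}+\frac{\varepsilon\tau}{1-\tau}=-a\int_w^{w_0}tg''(t)\,dt+\frac{\varepsilon\tau}{1-\tau}\le-a\tau+\frac{\varepsilon\tau}{1-\tau}.
\]
Thus $a\le\varepsilon/(1-\tau)\le4\bPhi(y)/(1-\tau)$.

It remains to treat $\mathcal C_{\mathrm{cone}}$ when $\mu_a>b$. Since $\log\bPhi$ is concave,
\[
\log\bPhi(\mu_a)\ge\E[\log\bPhi(\xi)\mid\xi>z_a]=\log a-1.
\]
Hence $a\le e\,\bPhi(b)$. The Mills inequality shows that $te^{t^2/2}\bPhi(t)$ is increasing, and $y\ge1$ implies $b\ge w_*y$. Therefore
\[
a\le e\,\frac yb\,e^{(y^2-b^2)/2}\,\bPhi(y)\le\frac{e^{(3-w_*^2)/2}}{w_*}\,\bPhi(y)<4\bPhi(y).
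\]
This completes the proof of the upper bounds.

\paragraph{Step 4: sharpness}
Let $\tau\le1/2$, so that $\lambda\ge1$. For $\mathcal C_{\mathrm{sym}}$, Theorem~\ref{thm:reg} gives the lower bound $2\bPhi(\sqrt{\lambda^2+2})\ge c\,\bPhi(\lambda)$.

For $\mathcal C_{\mathrm{cone}}$, take the location problem with $K=[0,\infty)$, where $F(x)=\kappa x_+^2/2$. By Lemma~\ref{lem:limit}(iv), letting $\kappa\to\infty$ shows that the worst case is at least $\Pp(\bar\zeta>0)$. Substituting $Y/\lambda=X-U/\sqrt{1-\tau}$ in \eqref{eq:zeta} and integrating by parts in $U$ gives
\[
\bar\zeta=\tfrac12\kappa\lambda^2\,\E[(X^2-2)1\{X>0\}\mid W].
\]
Since $X=\sqrt{1-\tau}\,(W/\lambda+U)$, we have $\bar\zeta>0$ exactly when $\Gamma(W/\lambda)>2/(1-\tau)$, where
\[
\Gamma(w)=\E[(w+\xi)^2\mid w+\xi>0]=1+w^2+w\varphi(w)/\Phi(w).
\]
The function $\Gamma$ increases to infinity, by the monotone likelihood ratio property. Also $\Gamma(w_*)=2$ and $\Gamma'(w_*)=2w_*>0$. Hence $\Gamma^{-1}(2/(1-\tau))\le w_*+C\tau$ for a universal $C$. As $\tau\lambda\le1/\lambda$,
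\[
\Pp(\bar\zeta>0)\ge\bPhi(w_*\lambda+C/\lambda)\ge c\,\bPhi(w_*\lambda).
\]
This proves the lower bounds.\qed

\section{Proof of Theorem~\ref{thm:self}}\label{s:self}
By Lemma~\ref{lem:limit}(ii), it suffices to bound $\Pp(\bar\zeta\ge0)$. We use the blocking device of \citet{hoeffding}. Assume that $k=\lfloor1/(2\tau)\rfloor\ge1$, since otherwise there is nothing to prove. With independent copies $\GG_j$ of $\GG$, write
\[
\mathbb W=\sqrt\tau\sum_{j=1}^{2k}\GG_j+\sqrt{1-2k\tau}\,\GG_0.
\]
Let $h_j$ maximize $\sqrt\tau\,\GG_{2j-1}-\tau D$ over $K$, and put $R_j=\sqrt\tau\,\GG_{2j}(h_j)-\tau D(h_j)$. These variables are IID. Taking $\mathbb X=\GG_1$, we have $\E[\GG_2\mid\mathbb X,\mathbb Y]=\mathbb Y/\lambda$. By symmetry, $\E[R_j\mid\mathbb W]=\bar\zeta/\lambda^2$ for every $j$. The inequalities of Markov and Jensen give
\begin{equation}\label{eq:block}
\Pp(\bar\zeta\ge0)\le\Big(\inf_{t>0}\E e^{tR_1}\Big)^k.
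\end{equation}

The right side is unchanged if $(\sqrt\tau\,\GG,\tau D)$ is multiplied by a positive constant. Rename a suitable multiple $(\GG,D)$, so that $\sigma^2(h)=\mathrm{Var}\,\GG(h)$ has maximum one on $\{h\in K:D(h)=1\}$. By self-similarity, $\sigma^2\le D^{2\nu}\le1+D$ on $K$. Also
\[
F_t:=\max_K(t\GG-D)\overset d=t^rF_1,\qquad r=1/(1-\nu)\le2.
\]
Let $\mu=\E F_1$. It is finite by the proof of Lemma~\ref{lem:limit}, and $\mu\ge\E(\xi-1)_+>0.08$. Let $\widehat D$ be the value of $D$ at the maximizer of $\GG-D$. Then $F_t\ge tF_1+(t-1)\widehat D$. Taking expectations and letting $t\uparrow1$ gives $\E\widehat D\ge(r-1)\mu\ge\nu\mu$. Taking $t=2$ gives $\widehat D\le F_2$.

Let $h'$ maximize $\GG-D$ over a finite subset of $K$ containing $0$. Then $\GG(h')\ge D(h')$, so $D(h')\le F_2$. The Gaussian Poincar\'e inequality bounds the variance of this finite maximum by $\E\sigma^2(h')\le1+4\mu$. By monotone convergence, $\E F_1^2\le\mu^2+4\mu+1$. Hence $\E\widehat D^2\le16\,\E F_1^2\le C\mu^2$ with $C$ universal. The Paley--Zygmund inequality now gives $\Pp(\widehat D\ge0.04\nu)\ge c_1\nu^2$.

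For $0<t\le1$, conditioning on $h_1$ yields
\[
\E e^{tR_1}\le\E e^{t^2(1+\widehat D)/2-t\widehat D}\le e^{t^2/2}\,\E e^{-t\widehat D/2}\le e^{t^2/2-c_2t\nu^3},
\]
with a universal $c_2\in(0,1]$. Take $t=c_2\nu^3$ in \eqref{eq:block}.\qed

\section{Supporting Lemmas}\label{s:lemmas}

\begin{lemma}\label{lem:limit}
Consider a problem in $\mathcal C_\nu$, and put $\Lambda_N=a_N\{\max\ell_N-\ell_N(\theta_G)\}$. Then $\zeta$ is well defined and integrable, and:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $L_S\Rightarrow\zeta$;
\item $\limsup_N\Pp(\Av_SL_S>0)\le\Pp(\bar\zeta\ge0)$;
\item $\Av_Se^{sL_S}\Rightarrow\E[e^{s\zeta}\mid\mathbb W]$ for every $s>0$;
\item if $L_S$ is uniformly integrable, then $(\Lambda_N,\Av_SL_S)\Rightarrow(\max_K(\mathbb W-D),\bar\zeta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E_j=\max\{\GG(h):D(h)\le2^j\}$. Then $E_j\overset d=2^{j\nu}E_0$, and $E_0$ has Gaussian tails. For every $t>0$, the Borel--Cantelli lemma shows that $t\GG-D$ is negative outside a random compact set. Its maximum over $K$ is at most $tE_0+\sum_{j\ge0}(tE_{j+1}-2^j)_+$, which is integrable. The maximizer is unique by Lemma 2.6 of \citet{kp}: a continuous Gaussian process on a $\sigma$-compact metric space, whose increments have positive variance, almost surely does not attain its supremum at two points. Finally, $\tau D(\widehat h)\le\max_K(2\sqrt\tau\,\mathbb X-\tau D)$ and $\mathrm{Var}\,\GG(h)\le C\{1+D(h)\}$. So $\zeta$ is integrable.

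Draw independent uniform splits $S_1,\ldots,S_B$. They cut the sample into $2^B$ disjoint cells, whose relative sizes converge in probability to the numbers $\tau^j(1-\tau)^{B-j}$. Condition on the splits and apply \ref{a1} to each cell. Computing covariances shows that the full-sample process and the $B$ training processes converge jointly to
\[
\mathbb W-D\qquad\text{and}\qquad\tau\mathbb W+\sqrt{\tau(1-\tau)}\,\mathbb U_b-\tau D,\quad b\le B,
\]
with independent copies $\mathbb U_b$ of $\GG$. By \ref{a3}, the rescaled maximizers converge jointly with these processes along subsequences. Pass to an almost sure representation. By \ref{a2} and locally uniform convergence, each limit maximizes the corresponding process over $K$, and uniqueness identifies it. Each held-out process is the difference of the full and training processes. Hence
\[
(\Lambda_N,L_{S_1},\ldots,L_{S_B})\Rightarrow\big(\max\nolimits_K(\mathbb W-D),\zeta_1,\ldots,\zeta_B\big),
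\]
where the $\zeta_b$ are conditionally IID copies of $\zeta$ given $\mathbb W$. This proves (i).

Let $g$ be bounded and continuous. The average $B^{-1}\sum_bg(L_{S_b})$ is within $\|g\|_\infty/\sqrt B$ of $\Av_Sg(L_S)$ in $L^2$. The same holds for $B^{-1}\sum_bg(\zeta_b)$ and $\E[g(\zeta)\mid\mathbb W]$. Letting $B\to\infty$ gives
\begin{equation}\label{eq:g}
\Av_Sg(L_S)\Rightarrow\E[g(\zeta)\mid\mathbb W],\quad\text{jointly with }\Lambda_N.
\end{equation}
The same $L^2$ bound gives \eqref{eq:g} for an average over $B_N\to\infty$ random splits.

To remove the boundedness, note that $\sum_{i\in S}f_{\widehat\theta_S}(Z_i)\ge0$, because $\widehat\theta_S$ is the MLE. So, \emph{simultaneously for all splits},
\[
L_S\le a_N\sum_{i\le N}f_{\widehat\theta_S}(Z_i)\le\Lambda_N,
\]
and $\Lambda_N$ is tight. Likewise $\zeta\le\max_K(\mathbb W-D)$. Applying \eqref{eq:g} to $g(x)=e^{s\min(x,t)}$ and letting $t\to\infty$ proves (iii).

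Next put $g_t(x)=\max\{-t,\min(x,t)\}$. On $\{\Lambda_N\le t\}$ we have $\Av_SL_S\le\Av_Sg_t(L_S)$. Hence
\[
\limsup_N\Pp(\Av_SL_S>0)\le\Pp\{\E[g_t(\zeta)\mid\mathbb W]\ge0\}+\limsup_N\Pp(\Lambda_N>t).
\]
As $t\to\infty$, $\E[g_t(\zeta)\mid\mathbb W]\to\bar\zeta$ in $L^1$, which proves (ii). Finally,
\[
\E|\Av_SL_S-\Av_Sg_t(L_S)|\le\E[\,|L_S|;\ |L_S|>t\,],
\]
so (iv) follows from \eqref{eq:g} and uniform integrability.
\end{proof}

\begin{lemma}\label{lem:ode}
Let $u$ be smooth on $[0,\rho]$, with $u(0)=0$, $u'(0)\le0$ and $u''\le b^2(2u-su')$. Then $su'(s)\le u(s)$ on $[0,\rho]$.
\end{lemma}

\begin{proof}
Put $v=u/s$, so that $v(0)=u'(0)\le0$, and put $k=su'-u=s^2v'$. Then $k'=su''\le b^2s(sv-k)$, that is,
\[
(e^{b^2s^2/2}k)'\le b^2s^2e^{b^2s^2/2}v.
\]
Let $v^*(s)=\max_{[0,s]}v_+$. Since $k(0)=0$, integration gives $k(s)\le b^2s^3v^*(s)$. Thus $v'\le b^2sv^*$, and $v^*(s)\le b^2\int_0^stv^*(t)\,dt$. Gronwall's inequality gives $v^*\equiv0$, and therefore $k\le0$.
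\end{proof}

\end{document}
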